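# LARGER GRAPHLETS CANNOT REPAIR EIGENVALUE FEATURES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The graphlet kernel can be accelerated by describing each sampled subgraph through its eigenvalues. Since cospectral graphs are thought to be rare, one may hope that larger graphlets, or another sampler, make up for the lost information. We prove that they do not. We construct two classes of dense graphs that the graphlet kernel of a fixed size separates with accuracy tending to one. Yet the eigenvalues of a graphlet have exactly the same law in both classes, for *every* graphlet size and for both uniform and random walk sampling. On these classes no linear classifier on eigenvalue features, or on optical random features, has smaller hinge loss than the zero function. The cause is a differential equation satisfied by all such features. We also obtain connected bounded-degree graphs whose embeddings agree at all sizes, although their random walk graphlet histograms stay a constant apart. Finally, no finite graphlet size lets eigenvalues recover the frequencies of 9-node graphlets.

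*Index Terms*— Graph kernels, Graphlets, Cospectral graphs, Optical random features

## 1. INTRODUCTION

A graph $\mathcal G=(\mathcal V,\mathcal E)$ on $v$ nodes can be summarized by its $k$-node induced subgraphs, called graphlets. The graphlet kernel [2] records the frequency of each isomorphism type, which becomes costly as $k$ grows.

### 1.1. Graph classification with cheaper maps

The algorithm GSA-$\varphi$ of [1] samples graphlets, averages a map $\varphi$ over them, and trains a linear classifier on the averages. Its one fast map that respects isomorphism applies Gaussian random features to the sorted eigenvalues. This choice is justified in [1] by the rarity of cospectral pairs.

Eigenvalues cost only $O(k^3)$, so they allow much larger graphlets than isomorphism matching does. This raises the question we answer:

*If the graphlet size is unrestricted, can GSA-$\varphi$ with eigenvalues learn everything that the graphlet kernel learns at a fixed size?*

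A cospectral pair of graphlets does not settle this. Frequencies at different sizes are strongly dependent, so what is lost at one size might be recovered at another.

### 1.2. Related work

Earlier results fall into three groups. The first supports the rarity argument. Exponentially many graphs are determined by their spectrum [3], and almost all are determined by their spectrum together with that of their complement [4].

The second comes from graph reconstruction, whose use in learning is studied in [5]. Non-isomorphic graphs can share the spectra of their $(v-1)$-node subgraphs [6]. For any $c<1$, they can share all graphlet counts up to size $cv$ [7].

The third concerns graph limits. Distinct graphons can be cospectral [8], which matches the rescaled eigenvalues of large samples but need not match their laws. Recovery of a graphon from the laws of its edge counts is studied in [9]. We know of no earlier treatment of eigenvalue laws for whole classes of graphs, or under random walk sampling.

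We borrow three ideas. Equal Gram matrices produce cospectral graphs [10]. Projections along directions in an algebraic hypersurface do not determine a measure [11, 12]. For Theorem 2, we attach gadgets to a graph that permits only even permutations of them, as Ivanov [13] did to obtain graphs with many common vertex-deleted subgraphs.

**Contribution:** we answer the question negatively by constructing:

- two dense classes with identical eigenvalue laws at all graphlet sizes, under both samplers (Theorem 1);
- pairs of sparse graphs with identical eigenvalue and optical embeddings, but distant random walk histograms (Theorem 2);
- noisy block models that differ on 9-node graphlets and have identical eigenvalue laws up to any prescribed size (Theorem 3).

## 2. BACKGROUND

### 2.1. Samplers and maps

A sampler returns distinct nodes $y_1,\dots,y_k$ of a connected graph and the subgraph $F$ that they induce. The *uniform* sampler chooses them uniformly. The *random walk* (RW) sampler runs a simple random walk $x_0,x_1,\dots$ from a uniform node and keeps the first $k$ distinct nodes. The *expected embedding* of $\mathcal G$ is $\mathbb E\,\varphi(F)$, and GSA-$\varphi$ estimates it by an empirical average. We consider three maps from [1].

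- The matching map $\varphi_k^{match}$ is the indicator vector of the isomorphism type of $F$. Its expected embedding is the *graphlet histogram*.
- The eigenvalue map $\varphi_{Gs+Eig}$ is a function of the sorted adjacency eigenvalues $\boldsymbol\lambda(F)$. We allow any such function.
- The optical map is $\varphi_{OPU}(F)=|\mathbf W\mathbf a_F+\mathbf b|^2$, where $\mathbf a_F$ is the flattened adjacency matrix in the order $y_1,\dots,y_k$. We allow any fixed $\mathbf W,\mathbf b$.

### 2.2. Coloring statistics

Let $\mathbf A$ and $\mathbf D$ be the adjacency and degree matrices of a connected graph with $v\ge2$. Given a coloring $c:\mathcal V\to[r]$, not necessarily proper, let $\mathbf E_j$ be the diagonal projector onto color $j$. Two colored graphs are *similar* if some orthogonal $\mathbf Q$ satisfies

$$\mathbf Q\mathbf 1=\mathbf 1,\quad \mathbf{QAQ}^T=\mathbf A',\quad \mathbf{QDQ}^T=\mathbf D',\quad \mathbf Q\mathbf E_j\mathbf Q^T=\mathbf E_j'\ \ (j\in[r]).$$

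An *$r$-statistic* is a function of the form

$$f(\mathcal G)=\sum_{c:\mathcal V\to[r]}I(\mathcal G,c),\tag{1}$$

where the real function $I$ is constant on similarity classes. These functions form a vector space containing the constants. The space grows with $r$, since $I$ can be set to zero whenever an additional color is used.

## 3. METHOD

### 3.1. One identity for all graphlet sizes

We first show that a bounded number of colors accounts for graphlets of every size. Expectations are set to zero when $k>v$. All proofs are in Sections 3.4–3.7.

**Lemma 1.** *For either sampler, every $k$ and every real function $u$, the quantity $\mathbb E\,u(\boldsymbol\lambda(F))$ is a $3$-statistic. Every coordinate of $\mathbb E\,\varphi_{OPU}(F)$ is a $2^{12}$-statistic.*

Fix $d\ge4$ and $h=\lfloor d/2\rfloor$. Let $\mathcal T$ be the family of the $M=\binom dh$ subsets of $[d]$ of size $h$. Let $\mathcal H$ be a graph with disjoint node sets $R_1,\dots,R_d$ of equal size $b\ge1$. We call the nodes of $R_i$ *rows of type $i$*.

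For a vector $n=(n_T)_{T\in\mathcal T}$ of positive integers, form $\mathcal H(n)$ by adding $n_T$ *columns of type $T$* for each $T$. These are new nodes adjacent exactly to $\bigcup_{i\in T}R_i$. We assume that $\mathcal H(n)$ is connected. Introduce variables $w_{j,e}$, for $j\in[r]$ and pairs $e\subset[d]$, and put

$$\xi_T=\sum_{j=1}^r\ \prod_{e\subseteq T,\ |e|=2}w_{j,e},\qquad \xi^n=\prod_{T\in\mathcal T}\xi_T^{n_T}.$$

**Lemma 2.** *For every such $\mathcal H$ and every $r$-statistic $f$, there is a linear functional $L$ on $\mathbb R[w]$ with $f(\mathcal H(n))=L(\xi^n)$ for all $n$.*

There are exponentially many polynomials $\xi_T$ in only $r\binom d2$ variables. For large $d$ they therefore satisfy an algebraic relation. This relation depends on neither the graphlet size nor the sampler.

### 3.2. Two indistinguishable classes

Let $\Sigma$ be the simplex of probability vectors on $\mathcal T$. For $a\in\Sigma$, define a random graph $\mathbb G_b(a)$ as follows. Start with the edgeless graph on $R_1\cup\dots\cup R_d$. Add one column of each type, then $db$ further columns whose types are iid with law $a$. The result is a dense connected bipartite graph with $q=d+M$ blocks and $v=2db+M$ nodes.

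**Theorem 1.** *Let $r,s\ge1$ satisfy*

$$M>1+rs\binom d2.\tag{2}$$

*There are probability densities $\mu_+,\mu_-$ on $\Sigma$ with the following properties. Draw a uniform label $y\in\{+1,-1\}$, then $a\sim\mu_y$, then $\mathcal G\sim\mathbb G_b(a)$.*

*(i) For every $b$ and all $r$-statistics $f_1,\dots,f_s$,*

$$\mathbb E\Big[\prod_{l=1}^sf_l(\mathcal G)\,\Big|\,y=+1\Big]=\mathbb E\Big[\prod_{l=1}^sf_l(\mathcal G)\,\Big|\,y=-1\Big].$$

*(ii) For some fixed $k_0$, a fixed linear classifier on the uniform $k_0$-graphlet histogram has accuracy tending to $1$ as $b\to\infty$.*

*(iii) The isomorphism type of a single uniform $k$-graphlet predicts $y$ with accuracy tending to $1$ as $k\to\infty$, uniformly in $v\ge k$.*

For eigenvalues we take $r=3$. With $s=1$, condition (2) holds for $d=9$, which gives $135$ blocks. In general $d=O(\log q)$, so (2) allows $s=\Omega(q/\log^2q)$. Section 4 derives the consequences for learning.

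### 3.3. Individual graphs and noisy models

Theorem 1 compares classes. In the next two results the embeddings themselves coincide, so a nonlinear classifier does not help.

**Theorem 2.** *For every $r$ there are constants $k_1$ and $\kappa>0$, and arbitrarily large pairs of connected graphs of equal size and maximum degree at most $k_1+1$, such that:*

*(i) all $r$-statistics agree on the two graphs;*

*(ii) some $k_1$-graphlet has RW probability at least $\kappa$ in the first graph and does not occur in the second.*

With $r=2^{12}$, the two graphs have the same expected eigenvalue and optical embeddings, for both samplers and all $k\le v$. The matching map separates them with error $\eta$ from $O(\kappa^{-1}\log(1/\eta))$ RW samples, however large they are.

Now let $\Pi$ be a symmetric matrix with entries in $[0,1]$. In the stochastic block model $G(k,\Pi)$, each of $k$ nodes independently picks a uniform block. Edges then appear independently, with probabilities given by $\Pi$.

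**Theorem 3.** *For every $K\ge9$ and $\varepsilon\in(0,\frac12)$, there are matrices $\Pi,\Pi'$ with entries in $(\frac12-\varepsilon,\frac12+\varepsilon)$ such that $G(9,\Pi)$ and $G(9,\Pi')$ have different laws, while the spectra of $G(k,\Pi)$ and $G(k,\Pi')$ have the same law for all $k\le K$.*

As $v\to\infty$, the uniform $k$-graphlet histogram of $G(v,\Pi)$ converges to the law of the isomorphism type of $G(k,\Pi)$ [14]. The eigenvalue embeddings of the two models therefore converge to the same point for every $k\le K$.

| | Graphs | Sizes | Samplers | What coincides |
|---|---|---|---|---|
| Theorem 1 | dense classes | all $k$ | uniform, RW | joint law of $s$ spectra |
| Theorem 2 | bounded degree | all $k$ | uniform, RW | expected embeddings |
| Theorem 3 | noisy block models | $k\le K$ | uniform | limiting embeddings |

**Table 1.** Three settings in which matching at a fixed size succeeds and eigenvalues fail.

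### 3.4. Proofs of the lemmas

*Proof of Lemma 1.*

**Step 1: invariants.** For a union $S$ of color classes, let $\mathbf E_S$ be its projector. Similarity preserves $v$, the size $|S|=\operatorname{tr}\mathbf E_S$, and the edge counts $\mathbf 1^T\mathbf E_S\mathbf A\mathbf E_{S'}\mathbf 1$. It preserves the spectrum of $\mathcal G[S]$, which is that of $\mathbf E_S\mathbf A\mathbf E_S$ with $v-|S|$ zeros removed. For unions $S_0,\dots,S_t$ of color classes, it also preserves

$$\mathbb P(x_0\in S_0,\dots,x_t\in S_t)=\tfrac1v\mathbf 1^T\mathbf E_{S_0}\mathbf D^{-1}\mathbf A\mathbf E_{S_1}\cdots\mathbf D^{-1}\mathbf A\mathbf E_{S_t}\mathbf 1.\tag{3}$$

**Step 2: eigenvalues.** For uniform sampling the expectation is $\binom vk^{-1}\sum_{|S|=k}u(\boldsymbol\lambda(\mathcal G[S]))$, which is a 2-statistic. The two samplers give the same spectrum when $k=v$.

For RW sampling with $k<v$, write $V_t=\{x_0,\dots,x_t\}$ and $V_{-1}=\emptyset$. A $k$-set $S$ is sampled exactly when $V_t=S$ and $x_{t+1}\notin S$ for some $t$, which is then unique. By inclusion–exclusion, this has probability

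$$\sum_{U\subseteq S}(-1)^{|S\setminus U|}\sum_{t\ge0}\mathbb P(V_t\subseteq U,\ x_{t+1}\notin S).$$

The inner series converges because its events are disjoint. By (3), it is a similarity invariant of the coloring $(U,S\setminus U,\mathcal V\setminus S)$. Multiplying by $u(\boldsymbol\lambda(\mathcal G[S]))$ and summing over $S$ gives the form (1).

**Step 3: optical features.** Each coordinate of $\varphi_{OPU}$ is a linear combination of $1$ and products $\mathbf A(y_{i_1},y_{i_2})\mathbf A(y_{i_3},y_{i_4})$, where indices may repeat. The expectation of such a product is

$$\sum\mathbf A(u_1,u_2)\mathbf A(u_3,u_4)\,\mathbb P\big(y_{i_l}=u_l,\ \{y_1,\dots,y_{i_l-1}\}=S_l\text{ for all }l\le4\big).$$

The sum is over nodes $u_l$ and sets $S_l\not\ni u_l$ of size $i_l-1$. For uniform sampling, the probability depends only on the cell sizes in the Venn diagram of the sets $\{u_l\},S_l$. For RW sampling, it equals

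$$\sum_{U_1\subseteq S_1,\dots,U_4\subseteq S_4}(-1)^{\sum_l|S_l\setminus U_l|}\sum_{t_1,\dots,t_4\ge0}\mathbb P\big(x_{t_l}=u_l,\ V_{t_l-1}\subseteq U_l\text{ for all }l\le4\big).$$

The events in the inner series are again disjoint. Color each node by its memberships in the twelve sets $\{u_l\},S_l,U_l$. By Step 1, every term is a similarity invariant of this coloring. □

Since $\mathbf Q\mathbf 1=\mathbf 1$, similarity also preserves the spectrum of the complement of $\mathcal G[S]$. Theorems 1 and 2 thus apply equally to the generalized spectrum, although it determines almost all graphs [4].

*Proof of Lemma 2.*

**Step 1: pair counts determine similarity.** Given a coloring of $\mathcal H(n)$, let $\Gamma_{j,e}$ count the columns of color $j$ whose type contains the pair $e$. Suppose that colorings of $\mathcal H(n)$ and $\mathcal H(n')$ agree on $\mathcal H$ and have the same $\Gamma$.

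Let $\mathbf C_j$ be the matrix whose columns are the indicator vectors in $\mathbb R^d$ of the types of the $j$-colored columns. The off-diagonal entries of $\mathbf C_j\mathbf C_j^T$ are the $\Gamma_{j,e}$. Each diagonal entry is the sum of the other entries in its row, divided by $h-1$. The number of columns of $\mathbf C_j$ is $\operatorname{tr}(\mathbf C_j\mathbf C_j^T)/h$.

Hence $\mathbf C_j$ and $\mathbf C_j'$ have the same shape and $\mathbf C_j\mathbf C_j^T=\mathbf C_j'\mathbf C_j'^T$. It follows that $\mathbf C_j'=\mathbf C_j\mathbf Q_j^T$ for some orthogonal $\mathbf Q_j$. Moreover,

$$\mathbf Q_j\mathbf 1=\mathbf Q_j\mathbf C_j^T\mathbf 1/h=\mathbf C_j'^T\mathbf 1/h=\mathbf 1.$$

Let $\mathbf Q$ be the direct sum of the identity on $\mathcal H$ and the $\mathbf Q_j$. It fixes $\mathbf 1$ and conjugates the adjacency matrices and the color projectors. All columns have degree $hb$, and a row of type $i$ has $\sum_j(\mathbf C_j\mathbf C_j^T)_{ii}$ column neighbors. So $\mathbf Q$ also conjugates the degree matrices, and the two colored graphs are similar.

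**Step 2: summation.** For every $\Gamma$ that occurs, define $L(w^\Gamma)$ as the sum of $I$ over all colorings of $\mathcal H$, with the columns chosen and colored so as to realize $\Gamma$. This is well defined by Step 1. Set $L=0$ on the other monomials. The sum of $w^\Gamma$ over all colorings of the columns of $\mathcal H(n)$ is $\xi^n$, which proves the lemma. □

### 3.5. Proof of Theorem 1

*Proof.*

**Step 1: an algebraic relation.** Take $s$ disjoint copies $w^{(1)},\dots,w^{(s)}$ of the variables, and set $\zeta_T=\prod_l\xi_T(w^{(l)})$. The tensor product of the functionals from Lemma 2 is a linear functional $L$ with

$$\prod_{l=1}^sf_l(\mathcal H(n))=L(\zeta^n).\tag{4}$$

Fix $T_0\in\mathcal T$. By (2), the $M-1$ polynomials $\zeta_T-\zeta_{T_0}$, $T\ne T_0$, outnumber their variables. They therefore satisfy a nonzero real polynomial relation $P_0$. They are homogeneous of the same positive degree, so $P_0$ can be taken homogeneous. Define

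$$P(X)=\prod_{\pi}P_0\big((X_{\pi T}-X_{\pi T_0})_{T\ne T_0}\big)=\sum_\alpha p_\alpha X^\alpha,$$

where $\pi$ ranges over the permutations of $[d]$. Then $P$ is nonzero and homogeneous of some degree $\Delta\ge1$. It is invariant under permutations of $[d]$, it is a polynomial in the differences $X_T-X_{T'}$, and

$$P(\zeta)=0.\tag{5}$$

It depends only on $d$, $r$ and $s$.

**Step 2: a differential equation.** Put $N=db$. By (4) and the independence of the column types,

$$\Phi(a):=\mathbb E\Big[\prod_lf_l(\mathcal G)\,\Big|\,a\Big]=L\Big(\Big(\prod_T\zeta_T\Big)\langle a,\zeta\rangle^N\Big).$$

The right side is a polynomial in $a\in\mathbb R^M$. Write $\partial=(\partial/\partial a_T)_T$. If $\Delta\le N$, then

$$P(\partial)\langle a,\zeta\rangle^N=\frac{N!}{(N-\Delta)!}\,P(\zeta)\,\langle a,\zeta\rangle^{N-\Delta}=0.$$

If $\Delta>N$, the derivative vanishes by degree. In both cases,

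$$P(\partial)\Phi=0.\tag{6}$$

**Step 3: the classes.** Let $\psi(a)=\prod_Ta_T^{\Delta+1}$ and

$$g(a)=P(\partial)\psi(a)=\sum_\alpha p_\alpha\prod_T\frac{(\Delta+1)!}{(\Delta+1-\alpha_T)!}\,a_T^{\Delta+1-\alpha_T}=:\sum_ng_na^n.$$

This polynomial is nonzero and homogeneous, so it is nonzero almost everywhere on $\Sigma$. It is invariant under permutations of $[d]$, and each of its monomials contains every variable.

Extend $\psi|_\Sigma$ by zero to the hyperplane $\sum_Ta_T=1$. The extension is $\prod_T\max(a_T,0)^{\Delta+1}$, which is compactly supported and of class $C^\Delta$. The operator $P(\partial)$ differentiates only along this hyperplane. Integration by parts and (6) give

$$\int_\Sigma g\,\Phi=(-1)^\Delta\int_\Sigma\psi\,P(\partial)\Phi=0.\tag{7}$$

In the same way, $\int_\Sigma g=0$. Hence

$$\mu_\pm=\frac{2\max(\pm g,0)}{\int_\Sigma|g|}$$

are probability densities, and (7) proves (i). Note that $y=\operatorname{sign}g(a)$ almost surely.

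**Step 4: matching succeeds.** Call a graphlet of $\mathcal G$ *full* if it contains all $q$ types of nodes. This happens exactly when its nodes have $q$ distinct neighborhoods within it. A full graphlet is connected and bipartite, with $d$ distinct neighborhoods among its rows and $M>d$ among its columns. Its isomorphism type therefore determines its row side, and determines its vector of column counts up to a permutation of $[d]$.

Let $k_0=d+\deg g$. For a full $k_0$-graphlet with exactly $d$ rows and column counts $n$, set $\beta(F)=g_n\prod_Tn_T!$. Otherwise set $\beta(F)=0$. By the invariance of $g$, the function $\beta$ depends only on the isomorphism type. Its average is thus a linear function of the graphlet histogram.

Given $a$, as $b\to\infty$, the proportion of nodes of each row type tends to $1/(2d)$, and that of column type $T$ tends to $a_T/2$. The average of $\beta$ therefore converges in probability to

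$$\sum_n\frac{k_0!}{\prod_Tn_T!}\,(2d)^{-d}\Big(\frac a2\Big)^ng_n\prod_Tn_T!=\frac{k_0!}{(2d)^d\,2^{\deg g}}\;g(a).$$

The sign of this limit is $y$, which proves (ii).

Finally, $a$ is almost surely interior to $\Sigma$. As $k\to\infty$ with $v\ge k$, a uniform $k$-graphlet is thus full with probability tending to $1$. Its column proportions $\hat a$ converge in probability to $a$, since all but at most $M$ of its columns have iid types. Its isomorphism type determines $g(\hat a)$, and the rule $\operatorname{sign}g(\hat a)$ proves (iii). □

### 3.6. Proof of Theorem 2

*Proof.* Choose $d$ satisfying (2) with $s=1$, so that (5) reads $P(\xi)=0$. List the vectors of $\{0,\dots,\Delta\}^{\mathcal T}$ as $\alpha_1,\dots,\alpha_B$. Let $p_i$ be the coefficient of $X^{\alpha_i}$ in $P$, and order the list so that $p_1\ne0$.

**Step 1: a frame with only even symmetries.** We use a variant of the selector in [13]. Take a root and $B$ nodes called ports. For each even permutation $\pi$ of $[B]$, add a path $z_{\pi,1},\dots,z_{\pi,B}$. Join $z_{\pi,1}$ to the root, and join each $z_{\pi,i}$ to port $\pi(i)$.

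Every even permutation $\tau$ of the ports extends to an automorphism fixing the root, through $z_{\pi,i}\mapsto z_{\tau\pi,i}$. Conversely, suppose that an automorphism permutes the ports by $\tau$. It fixes the root, which is the only non-port with no port neighbor. It therefore maps the path of the identity, in order, to the path of some even $\pi$. This forces $\tau=\pi$.

**Step 2: gadgets.** Choose $n$ whose entries exceed $B!+d$ and differ pairwise by more than $\Delta$. Gadget $i$ has one row of each type and column counts $n+\alpha_i$. The multiset of these counts determines $i$. Let $\mathcal G(i_1,\dots,i_B)$ be the frame with port $j$ joined to all rows of its own copy of gadget $i_j$. Put

$$\mathcal G_0=\mathcal G(1,2,3,\dots,B),\qquad\mathcal G_1=\mathcal G(2,1,3,\dots,B).$$

Both graphs are connected, have minimum degree at least $2$, and have the same number $k_1$ of nodes.

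In both, the rows are the nodes of degree greater than $B!+d$. The columns are the nodes adjacent only to rows, and the ports are the remaining neighbors of rows. An isomorphism would therefore induce an automorphism of the frame that matches equal gadgets. It would act on the ports as the transposition $(1\,2)$, contrary to Step 1. So $\mathcal G_0\not\cong\mathcal G_1$.

**Step 3: statistics cannot see the transposition.** Glue any fixed connected graph to the root of $\mathcal G(i_1,\dots,i_B)$, and write $f(i_1,\dots,i_B)$ for an $r$-statistic of the result. Apply Lemma 2 with $\mathcal H$ consisting of everything except the columns at one port. In that argument of $f$, with the others fixed, we obtain

$$\sum_{i=1}^Bp_i\,f(\dots,i,\dots)=L\big(\xi^nP(\xi)\big)=0.\tag{8}$$

Let $\delta(i_1,\dots,i_B)=f(i_1,i_2,i_3,\dots)-f(i_2,i_1,i_3,\dots)$. By Step 1, $f$ is invariant under even rearrangements of its arguments. If two arguments coincide, every rearrangement can be realized by an even permutation, so $\delta=0$. Using (8) in the first and in the second argument gives

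$$0=\sum_{i=1}^Bp_i\,\delta(i,2,\dots,B)=p_1\,\delta(1,2,\dots,B).$$

Replacing $\mathcal G_0$ by $\mathcal G_1$ thus changes no $r$-statistic, whatever is glued to the root.

**Step 4: large graphs.** Take any number of copies of $\mathcal G_0$ and join consecutive roots by paths with $k_1$ edges. Do the same with $\mathcal G_1$. Replacing one copy at a time and using Step 3 proves (i). All degrees are at most $k_1+1$.

In the first graph, the walk starts inside a copy with probability at least $1/2$. It then follows a fixed tour of a spanning tree of that copy with probability at least $(k_1+1)^{-2k_1}$. So $\mathcal G_0$ is sampled with probability at least $\kappa=\frac12(k_1+1)^{-2k_1}$.

In the second graph, consider a connected induced subgraph on $k_1$ nodes. It cannot contain a whole joining path. If it contains an inner node of such a path, it therefore has a node of degree $1$. Otherwise it is a copy of $\mathcal G_1$. In neither case is it isomorphic to $\mathcal G_0$, which proves (ii). □

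### 3.7. Proof of Theorem 3

For a graph $H$ on $[k]$, let $t(H,\Pi)$ be the probability that $G(k,\Pi)$ contains all edges of $H$. This is the homomorphism density of $H$ in the step graphon of $\Pi$. We use two known facts.

- **(F1)** For finitely many pairwise non-isomorphic connected graphs, each with an edge, the set of their density vectors over all graphons has nonempty interior [15].
- **(F2)** There are 274,668 graphs on 9 nodes, of which 261,080 are connected [16]. More than 51,000 of the 9-node graphs have a non-isomorphic cospectral mate [17].

*Proof.*

**Step 1: sizes decouple.** Consider the real algebra with one basis element for each monic integer polynomial, where basis elements multiply as polynomials do. Let $[F]$ be the basis element of the characteristic polynomial of $F$, so that $[F\sqcup F']=[F][F']$. The spectral law of $G(k,\Pi)$ is encoded by $Z_k=\sum_F\mathbb P(G(k,\Pi)=F)\,[F]$. Inclusion–exclusion gives

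$$Z_k=\sum_{H\text{ on }[k]}t(H,\Pi)\,\widehat H,\qquad\widehat H=\sum_{F\subseteq H\text{ spanning}}(-1)^{e(H)-e(F)}[F],$$

where $e(\cdot)$ counts edges. Both $t(H,\Pi)$ and $\widehat H$ are multiplicative over components. Grouping the graphs $H$ by their partition into components, we get

$$Z_k=\sum_{\mathcal P\text{ partition of }[k]}\ \prod_{S\in\mathcal P}Y_{|S|},\qquad Y_j=\sum_{H\text{ connected on }[j]}t(H,\Pi)\,\widehat H.\tag{9}$$

**Step 2: an invisible direction.** By (F2), 9-node graphs have at most $274{,}668-25{,}500=249{,}168$ distinct spectra. So $Y_9$ is a linear function of 261,080 densities with values in a space of smaller dimension. Let $\gamma\ne0$ lie in its kernel.

Let $\Theta(\Pi)$ list the densities of all connected graphs with $2$ to $K$ nodes, up to isomorphism. Extend $\gamma$ by zeros to this list. Suppose that $\Theta(\Pi')=\Theta(\Pi)+\eta\gamma$ with $\eta\neq0$. Then $Y_1,\dots,Y_K$ agree for the two models, and by (9) so do $Z_1,\dots,Z_K$. Some 9-node density differs, so the laws of $G(9,\Pi)$ and $G(9,\Pi')$ differ.

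**Step 3: realizing the direction.** The coordinates of $\Theta$ are polynomials on the space of symmetric $2^j\times2^j$ matrices. The polynomial relations among them form a prime ideal $J_j$. Splitting each block in two shows that $J_{j+1}\subseteq J_j$. Chains of primes in a polynomial ring in finitely many variables have bounded length, so the sequence stabilizes.

An element of the stable ideal vanishes on the density vectors of all dyadic step graphons. By $L^1$ approximation it vanishes on those of all graphons, so it is zero by (F1). For large $j$, the coordinates of $\Theta$ are thus algebraically independent. By the Jacobian criterion, $\Theta$ is a submersion on a dense open set.

Choose $\Pi$ in this set with entries in $(\frac12-\varepsilon,\frac12+\varepsilon)$. Since $\Theta$ is open near $\Pi$, the required $\Pi'$ exists for every sufficiently small $\eta$. □

## 4. CONSEQUENCES FOR CLASSIFICATION

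We use the classes of Theorem 1 with $r\ge3$.

### 4.1. Arbitrary algorithms with few graphlets

Suppose that an algorithm sees the spectra of at most $s$ independently sampled graphlets of $\mathcal G$. It may choose their sizes and samplers adaptively. Given $\mathcal G$ and the algorithm's internal randomness, Lemma 1 shows that the probability of each transcript is a product of at most $s$ three-color statistics. By Theorem 1(i), the transcript is independent of $y$, so the accuracy is exactly $1/2$.

Thus the spectra of $\Omega(q/\log^2q)$ graphlets of unrestricted size carry no information about the label. By Theorem 1(iii), the isomorphism type of one large graphlet almost determines it.

### 4.2. GSA-$\varphi$ with any number of graphlets

Let $\mathbf z$ concatenate empirical eigenvalue embeddings, with any graphlet sizes, samplers, numbers of samples and numbers of features. Let $\theta$ be a polynomial of degree at most $s$. Expand $\theta(\mathbf z)$ and group the factors that come from the same graphlet. This writes $\mathbb E[\theta(\mathbf z)\mid\mathcal G]$ as a linear combination of products of at most $s$ three-color statistics.

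So $\theta(\mathbf z)$ has the same mean $\bar\theta$ in both classes. For any convex loss $\ell$, Jensen's inequality gives

$$\mathbb E\,\ell\big(y\,\theta(\mathbf z)\big)\ \ge\ \tfrac12\ell(\bar\theta)+\tfrac12\ell(-\bar\theta)\ \ge\ \ell(0).$$

The zero function therefore minimizes the hinge, logistic and squared risks among all such classifiers. If $r=2^{12}$ and $\theta$ is affine, the same argument allows $\mathbf z$ to include optical embeddings as well.

## 5. CONCLUSION

Replacing isomorphism matching by eigenvalues loses information that neither larger graphlets nor random walk sampling restore. On a family of block models, all averaged eigenvalue and optical features solve one differential equation. A fixed graphlet statistic is orthogonal to all of them, and its sign defines a task that GSA-$\varphi$ cannot learn with these maps by minimizing a convex loss.

These are worst-case results. The sizes $k_0$ and $k_1$ are very large, and we do not know whether the order $q/\log^2q$ is optimal. The classes of Theorem 1 use edge probabilities $0$ and $1$, while Theorem 3 allows noise but bounds the graphlet size. We leave open whether Theorem 1 has an analogue with edge probabilities bounded away from $0$ and $1$.

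## 6. REFERENCES

[1] "Fast graph classifier based on optical random features," manuscript. See also H. Ghanem, N. Keriven, and N. Tremblay, "Fast graph kernel with optical random features," in *ICASSP*, 2021.

[2] N. Shervashidze, S. V. N. Vishwanathan, T. Petri, K. Mehlhorn, and K. Borgwardt, "Efficient graphlet kernels for large graph comparison," in *AISTATS*, 2009.

[3] I. Koval and M. Kwan, "Exponentially many graphs are determined by their spectrum," arXiv:2309.09788, 2023.

[4] Z. Xiang, "Almost all graphs are determined by their generalized spectrum," arXiv:2610.11047, 2026.

[5] L. Cotta, C. Morris, and B. Ribeiro, "Reconstruction for powerful graph representations," in *NeurIPS*, 2021.

[6] A. J. Schwenk, "Spectral reconstruction problems," *Annals of the New York Academy of Sciences*, vol. 328, 1979.

[7] V. Nýdl, "Finite undirected graphs which are not reconstructible from their large subgraphs," *Discrete Mathematics*, vol. 108, 1992.

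[8] J. Hladký, D. Iľkovič, J. León, and X. Shu, "On cospectral graphons," arXiv:2411.13229, 2024.

[9] O. Cooley, M. Kang, and O. Pikhurko, "On a question of Vera T. Sós about size forcing of graphons," arXiv:2103.09114, 2021.

[10] C. D. Godsil and B. D. McKay, "Constructing cospectral graphs," *Aequationes Mathematicae*, vol. 25, 1982.

[11] V. Ya. Lin and A. Pinkus, "Fundamentality of ridge functions," *Journal of Approximation Theory*, vol. 75, 1993.

[12] J. A. Cuesta-Albertos, R. Fraiman, and T. Ransford, "A sharp form of the Cramér–Wold theorem," *Journal of Theoretical Probability*, vol. 20, 2007.

[13] S. Ivanov, "Nonisomorphic graphs can share an arbitrarily large fraction of their vertex-deleted cards," arXiv:2608.11930, 2026.

[14] L. Lovász, *Large Networks and Graph Limits*, American Mathematical Society, 2012.

[15] P. Erdős, L. Lovász, and J. Spencer, "Strong independence of graphcopy functions," in *Graph Theory and Related Topics*, Academic Press, 1979.

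[16] F. Harary and E. M. Palmer, *Graphical Enumeration*, Academic Press, 1973.

[17] W. H. Haemers and E. Spence, "Enumeration of cospectral graphs," *European Journal of Combinatorics*, vol. 25, 2004.
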